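\documentclass{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}
\newenvironment{prf}{\smallbreak\noindent{\it Proof: }}{\hfill$\Box$\smallbreak}

\newcommand{\cl}[1]{{\mathcal #1}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\nz}[1]{\|#1\|_{\mathbb Z}}
\newcommand{\bu}{\mathbf u}
\newcommand{\bw}{\mathbf w}

\title{\LARGE \bf Identification of Reliable Oscillators with Random Inputs:\\
Sharp Simulation Error Bounds and Local Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well the timing of a randomly driven oscillator can be learned from data. We consider sampled models that contract transversally to a phase variable, whose phase and frequency respond to the input, and in which a common input can steer any two states together. The input is i.i.d., with a density bounded above and below on a convex body. For these models we bound mean squared simulation error by a constant times mean \emph{absolute} equation error. The bound is uniform in the horizon, uses no time reparametrization, and allows the true system to lie outside the model class. The first power cannot be improved.

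We then find local minimax rates for $T$ samples of a known, observable output map in Gaussian noise. In a smooth parametric family where every parameter direction has unbounded sensitivity, parameter error and simulation error are both of order $1/T$. For $C^s$ black-box models, $s\ge2$, with $n$ states and $m$ inputs, simulation error of order $T^{-s/(s+n+m)}$ is attainable, and this is optimal if the input Jacobian has rank $n$. The hypotheses on the dynamics hold for a theta neuron driven across its firing threshold. For weak, rapidly switched inputs they hold near every smooth, exponentially stable limit cycle whose phase response curve has no rotational symmetry.
\end{abstract}

\section{Introduction}

A model of a spiking neuron is judged by whether it fires at the right times under a stimulus it has not seen. Guarantees of this kind are hard to obtain for any oscillator. With a constant input, the smallest error in frequency eventually puts the model completely out of phase with the system.

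Manchester, Tobenkin and Wang \cite{MTW} dealt with this by measuring simulation error up to a reparametrization of time, and constructed a convex bound for its linearization. Their theory requires a constant input, because a time-varying input acts differently on two oscillators at different phases. Yet their experiments on a live neuron reproduced spikes well under complex held-out inputs. This raises two questions. What controls the simulation error of an oscillator with a time-varying input, and how much data is needed to make that error small?

We answer both for i.i.d.\ inputs and the \emph{reliable oscillators} of Section \ref{sec:prob}. The main results are as follows.
\begin{itemize}
\item Expected squared simulation error of the nonlinear model is bounded by the expected $\ell^1$ norm of the equation error, plus the initial error, up to a constant independent of the horizon (Theorem \ref{thm:bound}).
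\item In a smooth family with no direction of bounded sensitivity, a small parameter error $\epsilon$ causes state errors larger than $r$ for a fraction of time of exact order $\epsilon/r$, for $\epsilon\ll r\ll1$. With an observable output, mean squared simulation error has order $\epsilon$, rather than $\epsilon^2$ (Theorem \ref{thm:law}).
\item In that setting, with Gaussian output noise, the local minimax parameter error is of order $1/T$. For small $C^s$ balls of models whose input Jacobian has rank $n$, the minimax simulation error is of order $T^{-s/(s+n+m)}$ (Theorem \ref{thm:rates}).
\item If mean frequencies determine the parameters, in the sense of \eqref{eqn:H} below, a linear-time iteration attains the rate $1/T$ from cycle counts alone (Theorem \ref{thm:count}).
\end{itemize}

\subsection{Identification of Driven Oscillators}

Classical prediction error theory assumes exponential forgetting of the past \cite{Ljung}, and the convex methods of \cite{TMM,UM} enforce contraction. Contraction gives simulation errors that are at most quadratic in model error. Transverse contraction \cite{MS} certifies a limit cycle but leaves its phase free. For learned models of autonomous limit cycles, \cite{LM} gives errors that grow linearly with the number of periods, and a uniform orbital bound. We know of no earlier horizon-independent bound that includes the phase of a randomly driven oscillator, nor of minimax rates for this problem.

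Fast rates are known in other settings. The frequency of a sinusoid can be estimated at rate $T^{-3/2}$ \cite{Hannan}, although the fitted sinusoid still drifts out of phase. The location of a discontinuity in a threshold model can be estimated at rate $1/T$ \cite{Chan}. Here the rate $1/T$ arises for smooth models. The black-box exponent is the regression exponent $2s/(2s+D)$ of \cite{Stone}, with the dimension $D=n+m$ doubled.

\subsection{Reliability of Oscillations}

Neurons fire reproducibly when a fluctuating stimulus is replayed \cite{Mainen}. Synchronization of identical circle maps by a common random input is well understood \cite{Antonov,Malicet,Newman}, and moment Lyapunov exponents describe the motion of two nearby points \cite{BS,GHL}. The work closest to Theorem \ref{thm:law} is that of Teramae and Tanaka \cite{TT} and Goldobin and Pikovsky \cite{GP}. Using weak-noise phase approximations, they found intermittent phase slips and heavy-tailed phase differences between slightly different oscillators. We prove such a law for finite inputs and any number of states, with an upper bound valid for arbitrary causal model error.

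Our main tool is a phase coordinate that is a martingale up to a constant drift. It is a sampled analogue of the mean-return-time phase \cite{SP,CLT} and of the zero-drift coordinates of \cite{DKNP}. Its Lipschitz bound comes from averaging over the input, as in Wegner's estimate \cite{Wegner}. Invariant cones are used as in differential positivity \cite{FS}. Some restriction of this kind is needed, since shear can make a forced limit cycle chaotic \cite{LY}.

\subsection{Paper outline}

Section \ref{sec:prob} states the problem, and Section \ref{sec:lin} explains why quadratic bounds fail. Section \ref{sec:bound} proves the simulation error bound, and Section \ref{sec:sharp} shows that it is sharp. Section \ref{sec:rates} derives the minimax rates, and Section \ref{sec:impl} gives the cycle-counting algorithm. Section \ref{sec:exist} verifies the assumptions for limit cycles and a neuron model. Section \ref{sec:conc} concludes. Two technical lemmas are proved in the appendix.

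\section{Problem Statement}\label{sec:prob}

\subsection{Model Class}

The state is $x=(\phi,z)\in X=\mathbb R\times B$, where $B\subset\mathbb R^{n-1}$ is a closed Euclidean ball, omitted if $n=1$. The phase $\phi$ is measured in cycles, so with $e=(1,0)$ the points $x$ and $x+e$ are the same physical state. Compactness arguments in $X$ are understood modulo $e$. We write $\nz t$ for the distance from $t$ to $\mathbb Z$, and
\begin{gather*}
|v|=|v_\phi|+|v_z|,\qquad \mu(v)=v_\phi-|v_z|,\\
d(x,x')=\min_{j\in\mathbb Z}|x'-x+je|,\qquad R=1+\operatorname{diam}B .
\end{gather*}

Inputs lie in a compact convex set $U\subset\mathbb R^m$ with non-empty interior. They are i.i.d., with a density on $U$ bounded above and below by positive constants. A \emph{model} is a $C^1$ map $F:X\times U\to\operatorname{int}X$ with $F(x+e,u)=F(x,u)+e$. It is simulated as
\begin{equation}\label{eqn:model}
x_{k+1}=F(x_k,u_k),\qquad y_k=g(x_k),
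\end{equation}
where $g$ is a known Lipschitz map into a Euclidean space and $g(x+e)=g(x)$. For a differential equation, $F$ is the flow over one sampling interval and $u_k$ parametrizes the input waveform on that interval. The state after the inputs $\bu\in U^k$ is denoted $F^k(x,\bu)$.

\begin{ass}[Transverse contraction]\label{ass:cone}
For some $\lambda\in(0,1)$, everywhere on $X\times U$,
\[
|\partial_zF_z|+|\partial_zF_\phi|<\lambda<\partial_\phi F_\phi-|\partial_\phi F_z| .
\]
\end{ass}

\begin{ass}[The input moves the phase]\label{ass:excite}
For every $(x,u)$ there is $w\in\mathbb R^m$ with $\mu(\partial_uF(x,u)w)>0$.
\end{ass}

\begin{ass}[Input-dependent frequency]\label{ass:freq}
For some $x$, the diameter of $\{F^k_\phi(x,\bu):\bu\in U^k\}$ is unbounded in $k$.
\end{ass}

\begin{ass}[Synchronizability]\label{ass:sync}
For all $x,x'$,
\[
\inf_{k,\bu}d(F^k(x,\bu),F^k(x',\bu))=0 .
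\]
\end{ass}

\begin{defn}
A model satisfying Assumptions \ref{ass:cone}--\ref{ass:sync} is a \emph{reliable oscillator}. It is \emph{observable} if $d(x,x')>0$ implies $g(F^k(x,\bu))\ne g(F^k(x',\bu))$ for some $k\ge0$ and $\bu$.
\end{defn}

Throughout, $F_0$ is a reliable oscillator and $\cl U$ is a sufficiently small $C^1$ neighbourhood of $F_0$ in the set of models. The positive constants $c,C$ may change from line to line. They depend on the fixed problem data, but never on the horizon or on the particular models in $\cl U$.

\subsection{Optimization Objective}

A random sequence $\tilde x_k\in X$ is a \emph{causal record} if $u_k$ is independent of $(\tilde x_0,\dots,\tilde x_k,u_0,\dots,u_{k-1})$ for each $k$. It may come from a system with additional states or its own disturbances. Its \emph{equation error} for a model $F$ is
\[
\epsilon_k=d(\tilde x_{k+1},F(\tilde x_k,u_k)).
\]

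For two models driven by the same input, with outputs $y_k$ and $y_k'$, the \emph{simulation error} and its long-run mean are
\[
S_T=\sum_{k<T}|y_k-y'_k|^2,\qquad
\cl E(F,F')=\limsup_{T\to\infty}\frac{\E S_T}{T}.
\]
Lemma \ref{lem:mean} shows that in $\cl U$ this is a limit and does not depend on the initial states. The same formula defines $\cl E$ when one model is replaced by any rule for predicting outputs from inputs, and $\sqrt{\cl E}$ satisfies the triangle inequality. The aim of identification is to make $\cl E(\hat F,F)$ small, where $F$ is the true system and the estimate $\hat F$ is tested on a fresh input.

\section{Linearized Simulation Error and Time-Varying Inputs}\label{sec:lin}

The robust identification error \cite{TMM,MTW} comes from a storage function that is quadratic in the deviation from the data. For a contracting model it bounds simulation error by a multiple of $\sum\epsilon_k^2$. Since a random input synchronizes copies of an oscillator, one might expect the same bound to hold on average.

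It does not. We show in \eqref{eqn:growth} that the linearized response to a single phase error has exponentially growing mean square. The informal reason is that, in a suitable coordinate, a phase difference evolves like the capital in a fair game. A difference of size $\epsilon$ usually dies out, but it reaches size $r$ with probability of order $\epsilon/r$. These rare excursions dominate the squared error, and only the nonlinearity limits their size. We therefore use a storage function that is \emph{concave} in the size of the phase difference.

\section{A Simulation Error Bound via a Martingale Phase}\label{sec:bound}

\subsection{The Invariant Cone}

Let $\cl K=\{v:\mu(v)\ge0\}$. By Assumption \ref{ass:cone} there is $\gamma>0$ such that, for $F\in\cl U$,
\begin{equation}\label{eqn:cone}
\mu(\partial_xF\,v)\ge\lambda\mu(v)+\gamma|v|\quad\text{if }v_\phi\ge0 .
\end{equation}
Since $\mu$ is concave, this also holds with $F(x+v,u)-F(x,u)$ in place of $\partial_xF\,v$. So differences in $\cl K$ remain in $\cl K$, and $\mu(\partial_xF^kv)\ge\gamma^k|v|$ for $v\in\cl K$ and $k\ge1$. Define
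\[
q(x,x')=\max\{0,\,|z'-z|-\nz{\phi'-\phi}\}\le d(x,x').
\]
Applying \eqref{eqn:cone} to each difference $\pm(x'-x+je)$ with non-negative phase component gives
\begin{equation}\label{eqn:q}
q(F(x,u),F(x',u))\le\lambda q(x,x').
\end{equation}

Let $\cl G$ be the set of continuous $G:X\to\mathbb R$ with $G(x+e)=G(x)+1$ and $G(x')\ge G(x)$ whenever $x'-x\in\cl K$. It contains $\phi$, and it is closed under averaging and under $G\mapsto G\circ F(\cdot,u)$. Since $x+je-x'\in\cl K$ for $j\ge\phi'-\phi+\operatorname{diam}B$, each $G\in\cl G$ satisfies
\begin{equation}\label{eqn:osc}
|G(x')-G(x)-(\phi'-\phi)|\le R .
\end{equation}
If $G\in\cl G$ is $C^1$, then $|\partial_zG|\le\partial_\phi G$, so
\begin{equation}\label{eqn:dual}
\mu(v)\,\partial_\phi G\le \partial_xG\,v\le|v|\,\partial_\phi G\quad\text{for all }v .
\end{equation}

By \eqref{eqn:osc} applied to $F^k_\phi(\cdot,\bu)$, the diameter in Assumption \ref{ass:freq} changes by at most $2R$ when $x$ changes. Hence there is $N_0$ for which it is at least $R+1$, for all $x$ and all $F\in\cl U$. For each such $x$ and $F$ there are then $\bu^0,\bu^1\in U^{N_0}$ with
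\begin{equation}\label{eqn:spread}
G(F^{N_0}(x,\bu^1))-G(F^{N_0}(x,\bu^0))\ge1\quad\forall G\in\cl G .
\end{equation}

\subsection{The Martingale Phase}

\begin{lem}\label{lem:phase}
There are $\ell,L>0$ such that each $F\in\cl U$ admits an $L$-Lipschitz function $\Theta\in\cl G$ and a number $\rho(F)$ with
\begin{gather*}
\E\,\Theta(F(x,u))=\Theta(x)+\rho(F),\\
\Theta(x')-\Theta(x)\ge\ell|x'-x|\quad\text{if }x'-x\in\cl K .
\end{gather*}
\end{lem}

\begin{prf}
Let $PG(x)=\E\,G(F(x,u))$, and let $G\in\cl G$ be $C^1$. By Assumption \ref{ass:excite}, $X\times U$ is covered, modulo $e$, by finitely many sets $O_i\times U_i$, with $U_i$ convex, on which $\mu(\partial_uF\,w_i)\ge c$ for a fixed unit vector $w_i$. On such a set \eqref{eqn:dual} gives
\[
(\partial_\phi G)(F(x,u))\le C\,\partial_u[G(F(x,u))]\,w_i .
\]
Integrate over $U_i$ along lines parallel to $w_i$. Each line integral is bounded by \eqref{eqn:osc}. Thus $\E\,(\partial_\phi G)(F(x,u))\le C$, and $PG$ is $L$-Lipschitz with $L$ independent of $G$.

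Now suppose also that $G$ is $L$-Lipschitz. The function $h(\bu)=G(F^{N_0}(x,\bu))$ is $C$-Lipschitz on the convex body $U^{N_0}$, and it varies by at least $1$ by \eqref{eqn:spread}. Its $L^1$ distance from every constant is therefore at least $c$, and the Poincar\'e inequality gives $\int|\nabla h|\ge c$. By \eqref{eqn:dual}, $|\nabla h|\le C(\partial_\phi G)\circ F^{N_0}$. So for $v\in\cl K$,
\[
\partial_x(P^{N_0}G)\,v\ge\gamma^{N_0}|v|\,\E\,(\partial_\phi G)(F^{N_0}(x,\bu))\ge\ell|v| .
\]

Both bounds thus hold for $P^k\phi$ when $k>N_0$, and for the averages $\Theta_j=j^{-1}\sum_{k=N_0+1}^{N_0+j}P^k\phi$. After subtracting constants, a subsequence converges uniformly to some $\Theta\in\cl G$ with the same bounds. The sum defining $P\Theta_j-\Theta_j$ telescopes, so by \eqref{eqn:osc} this function varies by at most $2R/j$. Hence $P\Theta-\Theta$ is constant.
\end{prf}

The number $\rho(F)$ is the mean frequency: by \eqref{eqn:osc},
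\begin{equation}\label{eqn:rho}
|\E(\phi_k-\phi_0)-k\rho(F)|\le R .
\end{equation}
For a pair of states put $\Delta=\Theta(x')-\Theta(x)$. Along two solutions of $F$ with the same input, $\Delta_k$ is a martingale. Moreover
\begin{equation}\label{eqn:equiv}
\ell d-Lq\le\nz\Delta\le Ld .
\end{equation}
For the left inequality, choose representatives with $|\Delta|=\nz\Delta$ and order them so that $\phi'\ge\phi$. Then $x'+qe-x\in\cl K$, and so $\ell d\le\Theta(x'+qe)-\Theta(x)\le|\Delta|+Lq$.

The next lemma, proved in the appendix, says that the martingale fluctuates at every scale.

\begin{lem}\label{lem:var}
There are $N$ and $\eta>0$ such that any two solutions of $F\in\cl U$, with the same input and deterministic initial states satisfying $q(x_0,x_0')=0$, obey
\[
\E(\Delta_N-\Delta_0)^2\ge\eta\nz{\Delta_0}^2 .
\]
\end{lem}

Iterating the lemma from $x_0'=x_0+te$ and letting $t\downarrow0$ gives, for all $x$ and $j$,
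\begin{equation}\label{eqn:growth}
\E|\partial_xF^{jN}(x,\bu)\,e|^2\ge(\ell/L)^2(1+\eta)^j .
\end{equation}

\subsection{Simulation Error Bound}

\begin{thm}\label{thm:bound}
Let $F_0$ be a reliable oscillator. There are a $C^1$ neighbourhood $\cl U$ and a constant $C$ with the following property. Let $\tilde x$ be a causal record, and let $x$ solve \eqref{eqn:model} for $F\in\cl U$, with $x_0$ fixed or a function of $\tilde x_0$. Put $d_k=d(x_k,\tilde x_k)$. Then for all $T$ and all $r>0$,
\begin{equation}\label{eqn:weak}
\E\sum_{k<T}\min\Big\{1,\frac{d_k^2}{r^2}\Big\}\le\frac Cr\,\E\Big[d_0+\sum_{k<T}\epsilon_k\Big].
\end{equation}
In particular, taking $r=R$ and enlarging $C$,
\begin{equation}\label{eqn:l1}
\E\sum_{k<T}d_k^2\le C\,\E\Big[d_0+\sum_{k<T}\epsilon_k\Big].
\end{equation}
\end{thm}

\begin{prf}
For a function $W$ of a pair of states, write $QW(x,x')=\E\,W(F(x,u),F(x',u))$. Define
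\[
\chi(t)=r\log(1+\nz t/r),\qquad\psi_r(t)=\min\{r,t^2/r\},
\]
and take $W=\chi(\Delta)$. The functions $\psi_r(d)$ and $Q^jW$, $0\le j\le N$, are Lipschitz in each argument, uniformly in $r$.

Suppose first that $q(x,x')=0$, so that $x'-x+je\in\cl K\cup-\cl K$ for every $j$. Choose the order and the representatives so that $\Delta_0=\nz{\Delta_0}$. Then $x'-x$ and $x+e-x'$ both lie in $\cl K$. This persists along solutions, so
\[
0\le\Delta_N\le\min\{1,C\Delta_0\}.
\]
On this interval $\chi(t)+\frac12rt^2/(r+C\Delta_0)^2$ is concave; note that the corner of $\chi$ at $1/2$ is concave. Jensen's inequality, Lemma \ref{lem:var} and \eqref{eqn:equiv} give
\[
Q^NW\le W-\frac{\eta\,r\Delta_0^2}{2(r+C\Delta_0)^2}\le W-c\,\psi_r(d).
\]

A general pair becomes one with $q=0$ when $z'$ is moved a distance $q$ towards $z$. By the Lipschitz bounds, for all pairs,
\[
Q^NW\le W-c\,\psi_r(d)+Cq .
\]
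With these two constants, define the storage function
\[
V_r=\frac1c\Big(\sum_{j<N}Q^jW+\frac{Cq}{1-\lambda}\Big).
\]
It is $C_1$-Lipschitz for $d$ in each argument, with $C_1$ independent of $r$. By \eqref{eqn:q} and the definition of $W$,
\begin{gather}
QV_r\le V_r-\psi_r(d),\label{eqn:diss}\\
0\le V_r\le C\big(r\log(1+d/r)+q\big)\le 2Cd.\label{eqn:size}
\end{gather}
Since $u_k$ is independent of $(x_k,\tilde x_k)$, we get the dissipation inequality
\[
\E V_r(x_{k+1},\tilde x_{k+1})\le\E\big[V_r(x_k,\tilde x_k)-\psi_r(d_k)+C_1\epsilon_k\big].
\]
Summing over $k$ and dividing by $r$ proves \eqref{eqn:weak}.
\end{prf}

\begin{rem}
Assumption \ref{ass:sync} is necessary, since \eqref{eqn:l1} with $\epsilon_k=0$ implies it. The expectation cannot be replaced by a supremum over inputs. Indeed, by Lemma \ref{lem:var} a suitable input increases any small phase difference geometrically until it reaches a fixed size.
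\end{rem}

\subsection{A Convex Objective}

By a finite covering, one constant $C$ serves for any $C^1$-compact family of reliable oscillators. Suppose such a family $F_\theta$ is affine in a parameter ranging over a compact convex set, and that states are recorded with unwrapped phase. Then
\[
J_T(\theta)=\frac1T\sum_{k<T}|\tilde x_{k+1}-F_\theta(\tilde x_k,u_k)|\to\min
\]
is a convex program.

If the record is causal and $(\tilde x_k\bmod e,\ \tilde x_{k+1}-\tilde x_k,\ u_k)$ is bounded, stationary and ergodic, the equi-Lipschitz functions $J_T$ converge uniformly to $\E J_1$, almost surely. By \eqref{eqn:l1}, the long-run simulation error of the minimizer on an independent record is then at most $C\min_\theta\E J_1(\theta)+o(1)$. The true system need not belong to the family.

\section{Sharpness of the Bound}\label{sec:sharp}

In this section $x_k$ and $x_k'$ are solutions of $F$ and $F'$ in $\cl U$ with the same input, and $d_k=d(x_k,x'_k)$.

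\begin{lem}\label{lem:mean}
The limit $\cl E=\lim\E S_T/T$ exists, is independent of the initial states, and is at most $C\|F-F'\|_\infty$. For each $t>0$ there are $c,C$ such that, from all initial states,
\begin{equation}\label{eqn:conc}
\E\exp(-tS_T)\le C\exp(-cT\cl E).
\end{equation}
\end{lem}

\begin{prf}
Apply \eqref{eqn:l1} to two solutions of $F$, and to two solutions of $F'$. It follows that changing the initial pair changes $\sqrt{\E S_T}$ by at most a constant $C_2$. By the Markov property, the supremum of $\E S_T$ over initial pairs is subadditive in $T$, and the infimum is superadditive. By Fekete's lemma they have growth rates, which must coincide, and $T\cl E$ lies between the infimum and the supremum. Thus
\[
\big|\sqrt{\E S_T}-\sqrt{T\cl E}\big|\le C_2 .
\]
The upper bound on $\cl E$ is \eqref{eqn:l1} with $\tilde x=x'$.

If $\cl E>0$, let $b=\lceil(C_2+1)^2/\cl E\rceil$. Then $1\le\E S_b\le C$ from every initial pair. Expanding the square and using the Markov property gives $\E S_b^2\le2(\sup\E S_b)^2$. The Paley--Zygmund inequality now gives $\PP(S_b\ge1/2)\ge c$, so $\E\exp(-tS_b)\le1-c$. Apply this to $\lfloor T/b\rfloor$ successive blocks.
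\end{prf}

The next lemma reduces lower bounds to a statement about a fixed number of steps.

\begin{lem}\label{lem:escape}
There are $M$ and $r_0>0$ with the following property. Let $\|F-F'\|_\infty\le\epsilon$, where $0<\epsilon\le r_0$, and suppose that from every initial pair
\begin{equation}\label{eqn:seed}
\PP\Big(\max_{k\le N_1}d_k\ge M\epsilon\Big)\ge p>0 .
\end{equation}
Then, for $\epsilon\le r\le r_0$,
\[
\liminf_{T\to\infty}\frac1T\sum_{k<T}\PP(d_k\ge r)\ge c\,\frac\epsilon r .
\]
If $F_0$ is observable, then also $\cl E(F,F')\ge c\epsilon$. Here $c$ may depend on $N_1$ and $p$.
\end{lem}

\begin{prf}
We have $d_{k+1}\le\Lambda d_k+\epsilon$ for a constant $\Lambda\ge1$, and $q_{k+1}\le\lambda q_k+\epsilon$. After discarding a deterministic number of steps, we may assume that $q_k\le2\epsilon/(1-\lambda)$ always. Take $\Theta$ and $V_r$ for the model $F$, and set
\begin{gather*}
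r_0=\frac1{2L(\Lambda+1)},\qquad K=C_1+L+1,\\
V=V_{K\epsilon},\qquad\Psi=\nz\Delta-V .
\end{gather*}

Consider the band $K\epsilon\le d_k<r$. In it, for the representatives with $|x_k'-x_k|=d_k$, we have $\nz\Delta=|\Delta|$ at times $k$ and $k+1$. The martingale property and \eqref{eqn:diss} give, conditionally on the past,
\[
\E_k\nz{\Delta_{k+1}}\ge\nz{\Delta_k}-L\epsilon,\quad
\E_kV_{k+1}\le V_k-(L+1)\epsilon .
\]
So $\Psi$ is a submartingale in the band. By \eqref{eqn:size}, the mean exit time from the band, starting at distance $d$, is at most $Cd/\epsilon$.

By \eqref{eqn:equiv}, \eqref{eqn:size} and the bound on $q$, we can fix $M>K$ so large that
\[
d\ge M\epsilon\quad\Longrightarrow\quad\Psi\ge\ell d/2+LK\epsilon .
\]
On leaving the band downwards $\Psi\le LK\epsilon$, and on leaving it upwards $\Psi\le L(\Lambda+1)r$. By optional stopping, a pair starting at distance $d\in[M\epsilon,r)$ leaves upwards with probability at least $cd/r$.

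Divide time into attempts. An attempt waits until $d_k\ge M\epsilon$, which takes mean time at most $N_1/p$, and then waits until the pair is outside the band. It succeeds if it ends with $d_k\ge r$. Its success probability is at least $c\epsilon/r$. By the preceding estimates, its mean duration is at most $Cr/\epsilon$ times its success probability. Summing over attempts up to the first success, the mean time to reach $d_k\ge r$ is at most $Cr/\epsilon$. By Markov's inequality, every window of $\lceil2Cr/\epsilon\rceil+1$ steps contains such a time with probability at least $1/2$. This proves the first claim.

If $F_0$ is observable, compactness gives $N_2$ such that $\E S_{N_2}\ge c$ from all pairs with $d\ge r_0$ when $F=F'=F_0$. By continuity this holds for all $F,F'\in\cl U$, after shrinking $\cl U$. Then
\[
N_2\,\E S_{T+N_2}\ge c\sum_{k<T}\PP(d_k\ge r_0),
\]
which proves the second claim.
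\end{prf}

Now let $F_\theta$ be a family of models, jointly $C^2$ in $(\theta,x,u)$, defined for $\theta$ near $0\in\mathbb R^{n_\theta}$ and equal to $F_0$ at $\theta=0$. Along a solution of $F_0$, the sensitivity in a direction $w$ obeys
\[
v_{k+1}=\partial_xF_0(x_k,u_k)\,v_k+\partial_\theta F_\theta(x_k,u_k)|_{\theta=0}\,w .
\]

\begin{defn}
The direction $w$ is \emph{neutral} if, for some $(x_0,v_0)$, the sensitivity is bounded uniformly over all times and inputs. The family is \emph{nondegenerate} if no $w\ne0$ is neutral.
\end{defn}

For example, a direction generated by a change of state coordinates is neutral.

\begin{thm}\label{thm:law}
Let $F_0$ be a reliable oscillator.

(a) If the family is nondegenerate, there is a closed ball $\Xi$ about $0$ such that the following holds for distinct $\theta,\theta'\in\Xi$, with $t=|\theta-\theta'|$. For $Ct\le r\le r_0$, the lower and upper limits of $T^{-1}\sum_{k<T}\PP(d_k\ge r)$ lie between $ct/r$ and $Ct/r$. If $F_0$ is observable, then
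\begin{equation}\label{eqn:law}
c\,|\theta-\theta'|\le\cl E(F_\theta,F_{\theta'})\le C\,|\theta-\theta'| .
\end{equation}

(b) If $w$ is neutral, then $\cl E(F_0,F_{tw})$ and $\rho(F_{tw})-\rho(F_0)$ are $O(t^2)$. In particular, nondegeneracy is necessary for \eqref{eqn:law}.
\end{thm}

\begin{prf}
(a) The upper bounds follow from Theorem \ref{thm:bound}. For the lower bounds, fix $C_3$ with $\|F_\theta-F_{\theta'}\|_\infty\le\epsilon:=C_3t$. We verify \eqref{eqn:seed}.

Let $M'=MC_3$. For each unit vector $w$, each $x_0$ and each $|v_0|\le M'$, some finite input sequence gives $|v_k|>2M'$. This condition is open. By compactness there are $N_1$ and $p>0$, independent of $(w,x_0,v_0)$, with $\PP(\max_{k\le N_1}|v_k|>2M')\ge p$.

If $d_0\ge M\epsilon$, then \eqref{eqn:seed} is immediate. Otherwise write $x_0'=x_0+tv_0$ with $|v_0|\le M'$, and $\theta'=\theta+tw$. As the radius of $\Xi$ tends to zero, $(x_k'-x_k)/t-v_k$ tends to zero uniformly for $k\le N_1$. So \eqref{eqn:seed} holds when $\Xi$ is small, and Lemma \ref{lem:escape} applies.

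(b) For small $t$ and $k\ge1$, the points $\tilde x_k=x_k+tv_k$ lie in $X$. They form a causal record, and Taylor's formula gives $|\tilde x_{k+1}-F_{tw}(\tilde x_k,u_k)|\le Ct^2$. Since $|\tilde x_k-x_k|\le C|t|$, the first claim follows from \eqref{eqn:l1}. The martingale phase of $F_{tw}$ has mean increments $\rho(F_{tw})+O(t^2)$ along $\tilde x$, while the mean frequency of $\tilde x$ is $\rho(F_0)$. This proves the second claim.
\end{prf}

\begin{rem}\label{rem:mono}
Let $\theta$ be scalar, with $\mu(\partial_\theta F_\theta)>0$ everywhere. Evaluating the martingale phase of $F_\theta$ along solutions of $F_{\theta'}$ gives
\[
c(\theta'-\theta)\le\rho(F_{\theta'})-\rho(F_\theta)\le C(\theta'-\theta),\quad\theta'>\theta .
\]
By (b), such a family is nondegenerate. One example is $F_0+\theta e$. So there is no reliable oscillator for which $\epsilon_k$ in \eqref{eqn:l1} can be replaced by a higher power.
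\end{rem}

\section{Optimal Rates of Identification}\label{sec:rates}

We now observe only the inputs and the outputs
\[
\tilde y_k=g(\tilde x_k)+\xi_k,\qquad k<T .
\]
The $\xi_k$ are i.i.d.\ $N(0,\sigma^2I)$, with $\sigma>0$ fixed, and are independent of the inputs and of the causal record $\tilde x$. Given a finite set $\cl N\subset\cl U$, simulate each member on the recorded input from one fixed, arbitrary state. Let $\hat F$ minimize the sum of squared differences from $\tilde y$.

\begin{thm}\label{thm:oracle}
Let $F_0$ be a reliable oscillator, let $F\in\cl U$, and let $\epsilon_k$ be the equation error of $\tilde x$ for $F$. Then
\begin{multline*}
T\,\E\,\cl E(\hat F,F)\le C\Big[1+\E\sum_{k<T}\epsilon_k+T\min_{F'\in\cl N}\|F'-F\|_\infty\\
+\log\Big(1+\sum_{F'\in\cl N}\exp(-cT\cl E(F',F))\Big)\Big].
\end{multline*}
\end{thm}

\begin{prf}
We combine \eqref{eqn:conc} with a standard exponential moment argument; see, e.g., \cite{Zhang}. Stack the outputs into vectors. Let $a(F')$ be the simulated output of $F'$ minus that of $F$, and let $b$ be $g(\tilde x)$ minus the simulated output of $F$. Let $F^\circ\in\cl N$ be closest to $F$ in the uniform norm, and put $a^\circ=a(F^\circ)$ and
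\[
D(F')=\tfrac12|a(F')|^2-2\langle\xi,a(F')\rangle .
\]
Expanding $|b+\xi-a(\hat F)|^2\le|b+\xi-a^\circ|^2$ gives
\[
D(\hat F)\le3|b|^2+2|a^\circ|^2-2\langle\xi,a^\circ\rangle .
\]
By \eqref{eqn:l1}, $\E D(\hat F)$ is at most a constant times the first three terms in the bracket.

For fixed $F'$, integrating over $\xi$ and then using \eqref{eqn:conc} gives
\begin{align*}
\E\exp\Big(-\frac{D(F')}{8\sigma^2}\Big)&=\E\exp\Big(-\frac{|a(F')|^2}{32\sigma^2}\Big)\\
&\le C\exp(-2cT\cl E(F',F)).
\end{align*}
Apply Jensen's inequality, and bound the term for $\hat F$ by the sum over $\cl N$:
\begin{multline*}
\E\Big[cT\cl E(\hat F,F)-\frac{D(\hat F)}{8\sigma^2}\Big]\\
\le\log\sum_{F'\in\cl N}C\exp(-cT\cl E(F',F)).
\end{multline*}
Together with the bound on $\E D(\hat F)$, this proves the theorem.
\end{prf}

For a class $\cl F$ of models, let
\[
\cl R_T(\cl F)=\inf_{\hat F}\ \sup_{F\in\cl F,\ \tilde x_0}\E\,\cl E(\hat F,F),
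\]
where the data are generated by $F$ from the unknown state $\tilde x_0$. The infimum is over all estimators, which may return any rule for predicting outputs from inputs. We write $\asymp$ for equality up to constant factors for all large $T$.

\begin{thm}\label{thm:rates}
Let $F_0$ be an observable reliable oscillator.

(a) For a nondegenerate family and $\Xi$ as in Theorem \ref{thm:law},
\[
\cl R_T(\{F_\theta:\theta\in\Xi\})\asymp\frac1T,\qquad
\inf_{\hat\theta}\sup_{\theta\in\Xi,\,\tilde x_0}\E|\hat\theta-\theta|\asymp\frac1T .
\]

(b) Let $F_0$ be $C^s$ for an integer $s\ge2$. Let $\cl F$ consist of the models with $\|F-F_0\|_{C^s}\le\kappa$, where $\kappa>0$ is sufficiently small. Then $\cl R_T(\cl F)\le CT^{-s/(s+n+m)}$. If $\partial_uF_0$ has rank $n$ everywhere, then
\[
\cl R_T(\cl F)\asymp T^{-s/(s+n+m)} .
\]
\end{thm}

\begin{prf}
For the upper bounds, use Theorem \ref{thm:oracle} with $\epsilon_k=0$. In (a), take the parameters in $\Xi\cap T^{-1}\mathbb Z^{n_\theta}$. One of them is within $C/T$ of $\theta$. By \eqref{eqn:law}, the sum in Theorem \ref{thm:oracle} is at most
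\[
\sum_{j\in\mathbb Z^{n_\theta}}\exp(-c|j-T\theta|)\le C .
\]
So $\E\,\cl E\le C/T$, and \eqref{eqn:law} gives $\E|\hat\theta-\theta|\le C/T$.

In (b), use the Kolmogorov--Tikhomirov bound \cite[Thm.~2.7.1]{VW}: a $C^s$-bounded class on a convex body of dimension $n+m$ has a uniform $\epsilon$-net with $\log|\cl N|\le C\epsilon^{-(n+m)/s}$. Choose $\epsilon=T^{-s/(s+n+m)}$.

For the lower bounds, fix $\tilde x_0$. By \eqref{eqn:l1}, the Kullback--Leibler divergence between the laws of the data under $F$ and $F'$ is
\begin{equation}\label{eqn:kl}
\E S_T/(2\sigma^2)\le CT\|F-F'\|_\infty .
\end{equation}
We use two standard testing bounds \cite[Ch.~2]{Tsybakov}. If $K$ laws have pairwise divergences at most $\beta$, every test errs with probability at least $1-(\beta+\log2)/\log K$ under one of them. If $K=2$, it errs with probability at least $\exp(-\beta)/4$ under one of them. By the triangle inequality for $\sqrt{\cl E}$, a testing error $p$ among models with pairwise $\cl E\ge\epsilon'$ forces $\cl R_T\ge p\epsilon'/4$.

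In (a), take two parameters at distance $1/T$. The divergence \eqref{eqn:kl} is bounded, and $\cl E\ge c/T$ by \eqref{eqn:law}. This gives both lower bounds.

In (b), Lemma \ref{lem:pack} in the appendix supplies at least $\exp(c\delta^{-(n+m)})$ models with pairwise uniform distances at most $C\delta^s$ and pairwise $\cl E\ge c\delta^s$. Take $1/\delta=\lceil AT^{1/(s+n+m)}\rceil$ with $A$ a large constant. The testing error is then at least $1/2$, so $\cl R_T\ge c\delta^s$.
\end{prf}

\begin{rem}
By \eqref{eqn:law}, an estimator with values in $\Xi$ and mean parameter error of the usual order $T^{-1/2}$ has simulation error of order $T^{-1/2}$. It thus loses a power of $T$ compared with minimizing simulation error.

For $n=1$ the rank condition in (b) is just Assumption \ref{ass:excite}. Examples for any $n$ are obtained by adjoining strongly contracting states with their own inputs and outputs.
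\end{rem}

\section{Implementation by Counting Cycles}\label{sec:impl}

The estimator above searches a grid. Under a further hypothesis, the rate $1/T$ is reached with no search and without using the output waveform.

Let $F_\theta$ be a jointly $C^1$ family of reliable oscillators, with $\theta$ in a compact convex set $\Xi$. Choose $J$ input densities, each bounded above and below on $U$, and let $\rho(\theta)\in\mathbb R^J$ be the vector of mean frequencies. Suppose a known matrix $H$ and a number $\alpha\in(0,1)$ satisfy
\begin{equation}\label{eqn:H}
|\theta-\theta'-H(\rho(\theta)-\rho(\theta'))|\le\alpha|\theta-\theta'|\quad\text{on }\Xi ,
\end{equation}
in the Euclidean norm. This holds for the scalar families of Remark \ref{rem:mono}. It holds locally whenever $\rho$ is $C^1$ with injective derivative.

Fix $1<b<1/\alpha$ and $\theta_0\in\Xi$. In round $i$, drive the true system $F_{\theta_*}$, $\theta_*\in\Xi$, with each of the $J$ input laws for $T_i=\lceil b^i\rceil$ steps. Record the phase advances $\tilde\nu_i\in\mathbb R^J$, allowing arbitrary errors of bounded size. Simulate $F_{\theta_i}$ on the same inputs to get the phase advances $\nu_i$, and set
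\[
\theta_{i+1}=\Pi_\Xi\big(\theta_i+H(\tilde\nu_i-\nu_i)/T_i\big),
\]
where $\Pi_\Xi$ is the Euclidean projection onto $\Xi$.

\begin{thm}\label{thm:count}
Under these hypotheses, $\E|\theta_i-\theta_*|\le C/T_i$. Computing $\theta_i$ takes $O(T_i)$ samples and simulation steps, and $i$ projections.
\end{thm}

\begin{prf}
Consider one run in round $i$, condition on the past, and put $t=|\theta_i-\theta_*|$. Let $Z$ be the difference of the two exact phase advances, minus $T_i$ times the difference of the mean frequencies. For $A\ge1$, cut the run into $n_b\le1+T_it/A$ blocks of length at most $\lceil A/t\rceil$, using one block if $t=0$. By \eqref{eqn:rho}, the contribution of each block to $Z$ has conditional mean at most $2R$ in absolute value.

To bound its conditional variance, form $\Delta_k$ with the martingale phase of $F_{\theta_*}$. Each increment of $\Delta_k$ is a martingale difference bounded by $Cd_k$, plus a term bounded by $Ct$. By \eqref{eqn:l1}, $\E\sum d_k^2\le CA$ over a block. Since $\Delta_k$ is within $R$ of the phase difference, the conditional variance is at most $CA^2$. Therefore
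\[
\E|Z|\le2Rn_b+CA\sqrt{n_b}\le C(T_it/A+A^2).
\]
By \eqref{eqn:H} and the non-expansiveness of $\Pi_\Xi$,
\[
\E|\theta_{i+1}-\theta_*|\le(\alpha+C/A)\,\E|\theta_i-\theta_*|+CA^2/T_i .
\]
Choose $A$ with $b(\alpha+C/A)<1$ and iterate. The cost bound holds because the $T_i$ grow geometrically.
\end{prf}

\section{On the Existence of Reliable Oscillators}\label{sec:exist}

\subsection{Stable Limit Cycles with Weak Inputs}

Let $\dot{\mathsf x}=f(\mathsf x,\mathsf u)$ be a smooth system on $\mathbb R^n$ with scalar input. Suppose that for $\mathsf u=0$ it has an exponentially stable limit cycle, and scale time so that the period is $1$. Near the cycle there is a smooth asymptotic phase $\phi$, with $\dot\phi=1$ when $\mathsf u=0$ \cite{Guck}. The \emph{phase response curve} is $\zeta(\phi)=\partial_{\mathsf x}\phi\,\partial_{\mathsf u}f$, evaluated on the cycle.

Hold the input constant on intervals of length $h$, and put $m=\lceil1/h\rceil$. Let $F$ be the flow over $m$ such intervals, with input values $u\in U=[-a,a]^m$.

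\begin{thm}\label{thm:cycle}
Suppose that $\zeta(\cdot+\tau)\not\equiv\zeta$ for all $\tau\notin\mathbb Z$. For every sufficiently small $h$, there are coordinates on a neighbourhood of the cycle in which $F$ is a reliable oscillator for all sufficiently small $a>0$.
\end{thm}

\begin{prf}
The bundle $\ker\partial_{\mathsf x}\phi$ along the cycle is orientable, so it has a periodic frame that is orthonormal for a periodic Lyapunov metric. This gives coordinates $(\phi,z)$ in which, for $\mathsf u=0$, $\dot z=A(\phi)z+O(|z|^2)$ with $A+A^\top<0$. In these coordinates
\[
F_\phi=\phi+mh+u^\top W(x,u),\qquad W((\phi,0),0)=Z(\phi),
\]
where $W$ is smooth and $Z_j(\phi)=\int_{(j-1)h}^{jh}\zeta(\phi+t)\,dt$.

For a smooth $1$-periodic function $\omega$ and $h\le1$,
\[
\sum_{j=1}^m\Big|\int_{(j-1)h}^{jh}\omega\Big|\ge\int_0^1|\omega|-2h\sup|\dot\omega| .
\]
The hypothesis implies $\int_0^1|\zeta(\cdot+\tau)-\zeta|\ge c\nz\tau$: the integral is positive for $\tau\notin\mathbb Z$, and its ratio to $|\tau|$ tends to $\int_0^1|\dot\zeta|>0$ as $\tau\to0$. Take $\omega=\zeta(\phi+\cdot)$, and then $\omega=\zeta(\phi'+\cdot)-\zeta(\phi+\cdot)$. For small $h$ we obtain
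\[
|Z(\phi)|_1\ge c,\qquad|Z(\phi')-Z(\phi)|_1\ge c\nz{\phi'-\phi}.
\]

At $z=0$, $u=0$, the matrix $\partial_xF$ is block diagonal, with $\partial_\phi F_\phi=1$ and $|\partial_zF_z|<\lambda$ for some $\lambda<1$. Multiplying $z$ by a small constant preserves this and makes $\mu(\partial_uF\,Z(\phi))>0$. So Assumptions \ref{ass:cone} and \ref{ass:excite} hold for $|z|\le\beta$ and $a\le\beta$, if $\beta$ is small. If $a/\beta$ is small, $F$ maps this tube into its interior. The constants below do not depend on $a$ or $\beta$.

For small $\beta$, the inputs $u=\pm a\operatorname{sign}Z(\phi)$ give phase increments at least $mh+ca$ and at most $mh-ca$, respectively. This proves Assumption \ref{ass:freq}.

Finally, represent a pair so that $t=\phi'-\phi\in[0,1/2]$, and let $y=|z'-z|$. Apply $u=-a\operatorname{sign}(Z(\phi')-Z(\phi))$. Since
\[
W(x',u)-W(x,u)=Z(\phi')-Z(\phi)+O(\beta t+y),
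\]
for small $\beta$ the next values satisfy
\[
t_+\le(1-ca)t+Cay,\qquad y_+\le\lambda y+C\beta t .
\]
Hence, for small $\beta$, the quantity $t+2Cay/(1-\lambda)$ decreases geometrically. This proves Assumption \ref{ass:sync}.
\end{prf}

\subsection{A Neuron Driven Across Threshold}

The assumptions do not require a weak input. Consider the theta neuron \cite{EK}, with $\vartheta=2\pi\phi$:
\[
\dot\vartheta=1-\cos\vartheta+(1+\cos\vartheta)I,\quad I=\theta_1+\theta_2u,\quad y=\cos\vartheta .
\]
Let $F$ be the flow over one hold interval of any length. Suppose $\theta_2>0$ and that $I$ takes both signs on the interval $U$. The input then covers both subthreshold and spiking behaviour, as in the second experiment of \cite{MTW}.

Assumption \ref{ass:cone} holds because $n=1$ and $F(\cdot,u)$ is an increasing diffeomorphism. The variational equation gives $\partial_uF>0$, since no solution stays at $\vartheta=\pi$; this is Assumption \ref{ass:excite}. The neuron rests for $I<0$ and fires with frequency $\sqrt I/\pi$ for $I>0$, which gives Assumption \ref{ass:freq}. For $I=0$ all solutions converge to $\vartheta=0$ modulo $2\pi$, which gives Assumption \ref{ass:sync}.

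If two distinct states had equal outputs for all inputs, then $F(x,u)+F(x',u)$ would be an integer for all $u$. This contradicts $\partial_uF>0$, so the model is observable.

For constant $I>0$ the flow is conjugate to a rotation, smoothly in the parameters. So from any initial value, the sensitivity in a direction $w$ grows linearly unless $w_1+w_2u=0$. Since this cannot hold on an interval of inputs when $w\ne0$, the family is nondegenerate.

By Theorem \ref{thm:rates}, the bias and the gain can both be estimated at the locally optimal rate $1/T$ from the noisy scalar output. If only the bias is unknown, Theorem \ref{thm:count} attains this rate from spike counts.

\section{Conclusions}\label{sec:conc}

For a reliable oscillator with an i.i.d.\ input, phase can be predicted over an unlimited horizon. The mean squared error is controlled by the first power of the equation error, and this order is sharp. Under the stated observability, nondegeneracy and rank conditions, the same linear law fixes the local minimax rates. Parameters are estimated faster than in regular statistical models, while black-box simulation error decays more slowly than in regression.

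Some limitations remain. The constants come from compactness arguments and are not explicit. The output map is assumed known, and the black-box estimator is not computationally efficient. It would be useful to attain the black-box rate by convex optimization, and to treat dependent inputs such as the multisines of \cite{MTW}.

\appendix

\subsection{Proof of Lemma \ref{lem:var}}

\emph{Step 1: two solutions of $F_0$ converge together in probability.} Let $\Theta$ be any function with the properties in Lemma \ref{lem:phase} for $F_0$. By \eqref{eqn:osc}, $|\Delta_k-\Delta_0|\le2R$. So
\[
\Gamma(x_0,x_0')=\sum_{k\ge1}2^{-k}\,\E(\Delta_k-\Delta_0)^2
\]
is continuous, and periodic in each argument. If $\Gamma=0$, then $\Delta_k=\Delta_0$ for all inputs, and Assumption \ref{ass:sync} forces $\nz{\Delta_0}=0$. By compactness, $\Gamma$ has a positive lower bound on each set $\{\nz\Delta\ge t\}$, $t>0$.

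The bounded martingale $\Delta_j$ converges in $L^2$, so $\E\,\Gamma(x_j,x_j')\to0$. Hence $\nz{\Delta_j}\to0$ in probability. By \eqref{eqn:q} and \eqref{eqn:equiv}, $d(x_j,x_j')\to0$ in probability.

\emph{Step 2: failure of the lemma bounds a derivative.} Suppose the lemma fails for every neighbourhood of $F_0$. Then there are models $F_j\to F_0$ in $C^1$, martingale phases $\Theta_j$, and initial pairs with $q=0$, such that the $j$th pair satisfies
\[
\E(\Delta_k-\Delta_0)^2<\nz{\Delta_0}^2/j
\]
for $k=j$. The same holds for $k\le j$, since the variance of a martingale is non-decreasing. Represent each pair so that $x_0'-x_0\in\cl K$ and $|x_0'-x_0|=d(x_0,x_0')$. Pass to a subsequence along which the pairs and the normalized $\Theta_j$ converge. The limit $\Theta$ has the properties in Lemma \ref{lem:phase} for $F_0$.

If the two limit states are distinct, then $\Gamma=0$ at the limit pair, while $\nz{\Delta}>0$ by \eqref{eqn:equiv}. This contradicts Step 1. So both states tend to one point $x$, and we may assume that their normalized differences tend to a unit vector $v\in\cl K$.

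For fixed $k$ we have $\Delta_k/\Delta_0\to1$ in $L^2$, and
\[
\frac{|x'_k-x_k|}{|x_0'-x_0|}\le\frac L\ell\,\frac{\Delta_k}{\Delta_0}.
\]
The left side tends uniformly to $|\partial_xF_0^k(x,\bu)v|$. By continuity in $\bu$,
\begin{equation}\label{eqn:bdd}
|\partial_xF_0^k(x,\bu)\,v|\le L/\ell\quad\text{for all }k,\bu .
\end{equation}

\emph{Step 3: contradiction.} With $\bu^0,\bu^1$ from \eqref{eqn:spread}, put $\bu^t=(1-t)\bu^0+t\bu^1$ and
\[
y(t)=F_0^{N_0}(x,\bu^t),\qquad v(t)=\partial_xF_0^{N_0}(x,\bu^t)\,v .
\]
Since $\mu(v(t))\ge\gamma^{N_0}$, the vectors $v(t)\pm\gamma^{N_0}w$ lie in $\cl K$ for every unit vector $w$. The matrix $A=\partial_xF_0^k(y(t),\bw)$ preserves $\cl K$, and on $\cl K$ the norm is at most twice the phase component. Hence
\[
\gamma^{N_0}|Aw|\le2|Av(t)|\le2L/\ell
\]
by \eqref{eqn:bdd}. So the phase of $F_0^k(y(t),\bw)$ is Lipschitz in $t\in[0,1]$, uniformly in $k$ and $\bw$. By \eqref{eqn:spread}, it increases by at least $1$ from $t=0$ to $t=1$.

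Choose a finite grid $t_i$ in $[0,1]$ so fine that adjacent phases always differ by less than $1/4$. Then, for every $k$ and $\bw$, some $i$ satisfies
\[
d\big(F_0^k(y(t_i),\bw),F_0^k(y(0),\bw)\big)\ge1/4 .
\]
This contradicts Step 1 for the finitely many pairs $(y(0),y(t_i))$.\hfill$\Box$

\subsection{A Packing Lemma}

\begin{lem}\label{lem:pack}
Assume the hypotheses of Theorem \ref{thm:rates}(b), including the rank condition. For all small $\delta$ with $1/\delta\in\mathbb N$, the class $\cl F$ contains at least $\exp(c\delta^{-(n+m)})$ models, any two of which satisfy $\|F-F'\|_\infty\le C\delta^s$ and $\cl E(F,F')\ge c\delta^s$.
\end{lem}

\begin{prf}
By the rank condition and a local change of variables in $u$, the law of $F(x,u)$ modulo $e$ has a bounded density, uniformly in $x$ and $F\in\cl U$. Let $\beta>0$ be a small constant, chosen below in terms of this bound.

\emph{The models.} Take the $J_x\asymp\delta^{-n}$ cubes of the $\delta$-grid inside $[0,1]\times B$, and the $J_u\asymp\delta^{-m}$ cubes inside $U$. By rescaling fixed smooth functions with values in $[0,1]$, construct the following bumps.
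\begin{itemize}
\item The function $a_i$ is supported inside the $i$th state cube and extended periodically. It equals $1$ on a core filling a fraction $1-\beta$ of that cube.
\item The function $b_j$ is supported inside the lower half, in the first coordinate, of the $j$th input cube. It equals $1$ on a core filling a quarter of that cube.
\end{itemize}
For $\tau\in\{0,1\}^{J_x\times J_u}$ and $\epsilon=c_0\delta^s$, set
\[
F_\tau(x,u)=F_0(x,u)+\epsilon\sum_{i,j}\tau_{ij}\,a_i(x)\,b_j(u)\,e .
\]
For small $c_0$ these models lie in $\cl F$. They differ from each other by at most $\epsilon$, and they tend to $F_0$ in $C^1$ as $\delta\to0$. Call an input \emph{silent} if it lies in the upper half of an input cube. On silent inputs every $F_\tau$ equals $F_0$.

For two arrays $\tau,\tau'$, call row $i$ \emph{good} if they differ in at least $J_u/4$ of its entries. If $\tau'$ is uniformly random, Hoeffding's inequality shows that each row fails to be good with probability at most $\exp(-J_u/8)$. So, for small $\delta$, more than $\beta J_x$ rows fail with probability at most
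\[
2^{J_x}\exp(-\beta J_xJ_u/8)\le\exp(-\beta J_xJ_u/16).
\]
Greedy selection gives at least $\exp(\beta J_xJ_u/16)$ arrays such that, for any two of them, all but $\beta J_x$ rows are good. By Lemma \ref{lem:escape}, it suffices to verify \eqref{eqn:seed} for each such pair, with $N_1$ and $p$ independent of $\delta$.

\emph{Amplifying inputs.} By \eqref{eqn:growth} there is a fixed $k$ such that, for every $y$, some $\bw\in U^k$ gives $|\partial_xF_0^k(y,\bw)e|\ge5M$. By uniform continuity, this norm is at least $4M$ on the intersection of $U^k$ with a ball of fixed radius about $\bw$. Let $\Omega(y)$ be the set of sequences of $k$ silent inputs for which the norm is at least $4M$. For small $\delta$, its volume is at least $c$.

\emph{Separation.} Start from any initial pair. The complement of the cores of the good rows has volume at most $C(\beta+\delta)$. So for small $\beta$ and $\delta$, the state $x_1$ lies in such a core with probability at least $1/2$. Suppose it does. If $d_1\ge M\epsilon$ we are done, so write $x_1'=x_1+\epsilon v$ with $|v|<M$.

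Let $u$ lie in the core of an input cube for which the two arrays differ in this row. These $u$ form a set of volume at least $c$. Let $u^*$ be the silent input obtained by adding $\delta/2$ to the first coordinate of $u$. Put $y=F_0(x_1,u)$, and let $\bw\in\Omega(y)$. Under the inputs $(u,\bw)$,
\[
\frac{x'_{k+2}-x_{k+2}}{\epsilon}=\partial_xF_0^k(y,\bw)\big(\partial_xF_0(x_1,u)\,v\pm e\big)+o(1),
\]
uniformly as $\delta\to0$. Under $(u^*,\bw)$ the same formula holds without the term $\pm e$.

The two vectors differ by at least $4M-o(1)$, so at least one of the two input sequences gives $d_{k+2}\ge M\epsilon$. The translation $u\mapsto u^*$ preserves volume. Hence the input sequences giving $d_{k+2}\ge M\epsilon$ have volume, and therefore probability, at least $c$. This proves \eqref{eqn:seed} with $N_1=k+2$.
\end{prf}

\end{document}
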